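# Stochastic Sequential Assignment With Reusable Workers: An Exact Solution and the Optimal Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs with random values arrive as a Poisson process, and each is accepted or lost on arrival. An accepted job occupies one of $n$ workers, who afterwards becomes free again. When all jobs take the same time, at most $n$ may be accepted in any rolling window, and the state is a vector of $n$ residual times. We solve this control problem exactly for exponentially distributed values: the optimal threshold is the logarithm of a ratio of two $n\times n$ determinants. For general value distributions, the same determinants give a policy whose loss against the fluid bound, of order $n^{1/3}$, has the optimal constant. A non-parametric version attains this constant from one realisation of the arrival process. Policies that only count idle workers lose 32% more. In contrast, we prove that counting attains the optimal constant whenever job durations have a bounded density.

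## 1 Introduction

A team that investigates the alerts of a fraud detector receives more of them than it can handle, and must choose as they come. Dervovic et al. [2021], building on Albright [1974], model this with $n$ workers who each take at most one job per day. The optimal threshold then depends only on the time and the number of unused workers, and their NPSA algorithm learns it from past days. They leave open what happens when a job occupies its worker for a finite time.

Once workers return, the decision-maker should consider *when* each busy worker will be free. Unless durations are exponential, the dynamic program has $n$ continuous state variables. It is regarded as intractable [Balseiro et al., 2023], and the usual substitute is a *counting policy*, whose threshold depends only on the number of idle workers. We find the optimal policy in a basic non-memoryless case, and determine what the substitute costs.

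Let $\sigma_n$ be the explicit multiple of $n^{1/3}$ defined in Section 2. We prove the following.

*i.* For fixed durations and exponential values, the optimal policy and reward have closed forms for every $n$ and every arrival rate (Theorem 1).

*ii.* For fixed durations and general values, the optimal loss is $(C_{\rm fix}+o(1))\sigma_n$, where $C_{\rm fix}=(9\pi^2/8)^{1/3}\approx2.231$. An explicit policy attains it (Theorem 2).

*iii.* One past day of data suffices to attain this loss. If the intensity has an unknown daily profile, any number of days tending to infinity suffices (Theorem 3).

*iv.* The best counting policy loses $(C_{\rm cnt}+o(1))\sigma_n$. Here $C_{\rm cnt}=2^{1/3}\alpha_1\approx2.946$, and $-\alpha_1$ is the largest zero of the Airy function. If durations have a bounded density, no policy has a smaller constant (Theorem 4).

**Related Work.** For exponential durations, counting policies are optimal [Miller, 1969]. Moretta and Ziedins [1998] study examples beyond that case. For general durations, a static threshold loses $O(\sqrt n)$ [Levi and Radovanović, 2010] and can secure 78.9% of the optimal reward [Elmachtoub and Shi, 2023]. Lei and Jasin [2020] give asymptotically optimal heuristics for fixed durations. The closest work is that of Balseiro et al. [2023]. For smooth value distributions they find the loss of the best counting policy to be $n^{1/3}$ up to logarithmic factors; their lower bound is for counting policies only. Kim and Randhawa [2018] obtained the cube-root scale and a drift-control limit for a Markovian queue. The exponential-duration case of Theorem 4 is an analogue of their result.

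We use several known ideas. Exponential values make the Bellman equation linear after a logarithmic transformation [Gallego and van Ryzin, 1994]. Our determinant is modelled on Bethe ansatz formulas for exclusion processes and reflected Brownian motions [Schütz, 1997; Derrida and Lebowitz, 1998; Warren, 2007]. Cutting a window constraint into non-crossing paths follows Shepp [1971], and the free-fermion energy of such paths is familiar in physics [Pokrovsky and Talapov, 1979]. Lemma 4 uses a variant of the variational formula of Boué and Dupuis [1998].

## 2 Problem Setup

Jobs arrive as a Poisson process of rate $\lambda$. Their values are i.i.d. and nonnegative, with cdf $F$, density $f$ and finite mean. There are $n$ workers, initially idle. An accepted job occupies an idle worker for an independent positive duration with cdf $G$ and mean one. The duration is observed only on completion. *Fixed durations* means that every duration equals one. A policy is any non-anticipating, possibly randomised, acceptance rule.

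Let $I_t$ be the number of idle workers and $u_t$ the predictable intensity of acceptances. For a process $Z$ write
$$\langle Z\rangle=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^TZ_t\,dt .$$
The reward rate $\operatorname{Rew}(\pi)$ of a policy is the $\liminf$ of its expected reward per unit time.

Our asymptotic statements take $n\to\infty$ with $\lambda=\rho n$, where $\rho>1$, $F$ and $G$ are fixed. Define
$$Q(v)=\inf\{y\ge0:\rho(1-F(y))\le v\},\qquad R(v)=\int_0^vQ,\qquad y_*=Q(1).$$
Accepting at rate $u$ earns at rate at most $nR(u/n)$, with equality for the threshold $Q(u/n)$. The *loss* of a policy against the fluid bound is $L(\pi)=nR(1)-\operatorname{Rew}(\pi)$, and $L_n^\star=\inf_\pi L(\pi)$.

We assume that $f$ is continuous and positive at $y_*$, and set
$$\kappa=\frac1{\rho f(y_*)},\qquad \sigma_n=(\kappa y_*^2n)^{1/3},\qquad \beta(v)=R(1)+y_*(v-1)-R(v).$$
The function $\beta$ is convex and nonnegative, and $\beta(v)\sim\kappa(v-1)^2/2$ as $v\to1$. Convexity forces the minimiser below to tend to $1$, so
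$$\inf_{v\ge0}\{\beta(v)+(v-1)D\}=-(1+o(1))\frac{D^2}{2\kappa}\qquad(D\to0).\tag{1}$$

With fixed durations, a threshold policy whose threshold is currently zero may also start *placeholders*. These are fictitious jobs of value zero that reserve a worker for one unit of time. They are only a bookkeeping device, and we count them as jobs in $I$ and $u$.

**Lemma 1.** *Every policy satisfies $L(\pi)\ge\langle y_*I+n\beta(u/n)\rangle$. Equality holds for threshold policies, with or without placeholders.*

Proofs that are omitted or sketched are given in full in the Supplementary Material.

## 3 Optimal Sequential Assignment With Fixed Durations

The state is the ordered vector of residual times, $r\in\Delta=\{0\le r_1\le\dots\le r_n\le1\}$. A job can be accepted when $r_1=0$, and the state then becomes $r^+=(r_2,\dots,r_n,1)$. A *schedule* is a counting process with bounded predictable intensity $u$ and at most $n$ points in every interval $(t-1,t]$. It determines processes $r_t$ and $I_t$.

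**Definition 1 (Determinantal weight).** Let $m=n+1$ and $\omega=e^{2\pi i/m}$. Let $W$ be the principal branch of the Lambert function, the inverse of $z\mapsto ze^z$. For $\xi>0$ define
$$s_j=mW(-\omega^j\xi)\quad(1\le j\le n),\qquad g=\sum_{j=1}^ns_j,\qquad \lambda(\xi)=m\xi e^{g/m},$$
$$\Psi(r)=\frac{\det\big[s_j^{\,n-k}e^{-s_jr_k}\big]_{k,j=1}^n}{\det\big[s_j^{\,n-k}\big]_{k,j=1}^n}.$$
For $\lambda=\lambda(\xi)$, the *target rate* is $w_\lambda(r)=\lambda\Psi(r^+)/\Psi(r)$ if $r_1=0$, and $w_\lambda(r)=0$ otherwise.

The $s_j$ are distinct and are permuted by conjugation, so $g$ and $\Psi$ are real. Write $\operatorname{kl}(u\|w)=u\log(u/w)-u+w\ge0$, with the usual conventions at zero.

**Lemma 2.** *The map $\xi\mapsto\lambda(\xi)$ is an increasing bijection of $(0,\infty)$. For every $\lambda>0$ we have $\Psi>0$ and $w_\lambda\le\lambda$ on $\Delta$. Every schedule satisfies*
$$\mathbb E\int_0^T\Big[u_t\Big(1+\log\frac\lambda{u_t}\Big)+\operatorname{kl}\big(u_t\|w_\lambda(r_t)\big)\Big]dt=gT-\mathbb E\log\Psi(r_T).\tag{2}$$

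*Proof Sketch.* Row operations show that $\Psi$ solves the linearised Bellman equation. Positivity follows by continuation from $\xi=0$. ∎

**Theorem 1 (Exact solution).** *Let durations be fixed and let values be exponential with mean $\mu$. For every $n\ge1$ and $\lambda>0$, the optimal reward rate is $\mu g$. It is attained by accepting a job exactly when a worker is idle and the job's value exceeds*
$$y(r)=\mu\log\frac{\Psi(r)}{\Psi(r^+)}.$$

*Proof.* Accepting at rate $u\le\lambda$ earns at rate at most $\mu u(1+\log(\lambda/u))$, with equality for the threshold $\mu\log(\lambda/u)$. Since $\log\Psi$ is bounded on $\Delta$, (2) bounds every reward rate by $\mu g$. The threshold $y(r)$ is nonnegative because $w_\lambda\le\lambda$. It therefore gives $u=w_\lambda(r)$, and the bound is attained. ∎

For $n=1$ this gives $g=W(\lambda)$. For $n=2$, take $\theta\in(0,\pi/3)$ and put $\tau=\pi-3\theta$. Then $g=2\tau\cot\theta$, $\lambda=\tau e^{g/2}/\sin\theta$, and
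$$y(0,t)=\mu\Big[\frac g2+\log\frac{\sin(\theta+\tau t)}{\sin(\theta+\tau(1-t))}\Big].$$

The theorem also solves dynamic pricing of $n$ reusable units with exponential demand. There the revenue rate is $\mu u\log(\lambda/u)$. Applying (2) with $\lambda/e$ in place of $\lambda$ shows that the optimal price is $\mu+y(r)$, with $y$ computed for $\lambda/e$.

### 3.1 An Algorithm for General Job Values

For general $F$, we solve the exponential problem with the same $y_*$ and $\kappa$, and copy its acceptance *rates*. We call this Determinantal Sequential Allocation (DSA).

> **Algorithm 1: DSA**
> 1. Set $a=y_*/\kappa$, and compute $s_1,\dots,s_n$ for the rate $ne^a$.
> 2. In state $r$, let $w=w_{ne^a}(r)$.
> 3. If a worker is idle, accept values above $Q(w/n)$ and start placeholders at rate $\max(w-\lambda,0)$.

Each evaluation of $w$ takes $O(n^3)$ arithmetic operations. Placeholders can be generated by thinning a Poisson process of rate $ne^a$.

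### 3.2 DSA Performance Bounds

We first evaluate the exact solution for large $n$.

**Lemma 3.** *For the rate $ne^a$, uniformly for $a$ in compact subsets of $(0,\infty)$,*
$$g=n(1+a)-C_{\rm fix}\,a^{2/3}n^{1/3}+O(1).$$

*Proof Sketch.* Compare $\sum_js_j$ with the integral of $W$ over a circle passing just outside its branch point. ∎

Let $\ell(v)=v\log v-v+1$, so that $u(1+\log(ne^a/u))=n+au-n\ell(u/n)$. The time average of $n-u-I$ tends to zero (Section A.1). Hence (2) and Lemma 3 give, for every schedule,
$$\langle aI+n\ell(u/n)\rangle=C_{\rm fix}\,a^{2/3}n^{1/3}+O(1)+\big\langle\operatorname{kl}(u\|w_{ne^a}(r))\big\rangle.\tag{3}$$

This does not yet bound the loss for general $F$. Far from $v=1$, the cost $\beta$ may be much smaller than $\kappa\ell$, and a policy could try to exploit this with short bursts. The next lemma rules that out.

**Lemma 4.** *Fix $\tilde y,\tilde\kappa>0$ and a convex $\tilde\beta:[0,\infty)\to[0,\infty)$ with $\tilde\beta(v)\sim\tilde\kappa(v-1)^2/2$ as $v\to1$. Uniformly over schedules,*
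$$\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big[\tilde yI_t+n\tilde\beta(u_t/n)\big]dt\ge(C_{\rm fix}-o(1))(\tilde\kappa\tilde y^2n)^{1/3}.$$

*Proof Sketch.* Consider short windows spaced one unit apart. Bound their total cost from below by the free energy of non-crossing Brownian paths. ∎

Applied to a truncation of $\ell$, the same lemma shows that near-optimal schedules seldom use extreme rates. This transfers upper bounds from $\ell$ to $\beta$.

**Lemma 5.** *Let $a=y_*/\kappa$ and fix $C$. For each $n$, take a schedule with intensity $u$ and a process $\tilde u$, both with values in $[0,Cn]$. Suppose that*
$$\langle aI+n\ell(u/n)\rangle\le(C_{\rm fix}\,a^{2/3}+o(1))n^{1/3},\qquad \langle(u-\tilde u)^2\rangle=o(n^{4/3}).$$
*Then $\langle y_*I+n\beta(\tilde u/n)\rangle\le(C_{\rm fix}+o(1))\sigma_n$.*

**Theorem 2 (Optimal loss).** *For fixed durations, both $L_n^\star$ and $L(\mathrm{DSA})$ equal $(C_{\rm fix}+o(1))\sigma_n$.*

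*Proof.* Lemmas 1 and 4 give the lower bound on $L_n^\star$. Under DSA we have $u=w_{ne^a}(r)\le ne^a$, so the last term of (3) vanishes. Lemma 5 with $\tilde u=u$, and the equality in Lemma 1, give the upper bound. ∎

### 3.3 Estimation From Realisations

Now let the intensity be $\rho n\,p(t)$, where $p$ is positive, Lipschitz and 1-periodic, with $\int_0^1p=1$. Durations are fixed. This is the setting of Dervovic et al. [2021], with a limit of $n$ acceptances in every rolling day. The clock $\int_0^tp$ makes arrivals homogeneous and preserves intervals of length one. Thus Theorems 1 and 2 apply in this clock.

Suppose the decision-maker knows only $n$ and $M$ independent one-day realisations.

> **Algorithm 2: Non-parametric DSA**
> 1. Sort the values of the first realisation as $x_{(1)}>\dots>x_{(N)}$. With $q=\lfloor\sqrt n\rfloor$, set
> $$\hat a=\frac{q\,x_{(n)}}{n\,(x_{(n-q)}-x_{(n)})}.$$
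> 2. Let $\hat p$ be the normalised histogram of all arrival times, with $\lceil(nM)^{1/3}\rceil$ equal bins. If $p$ is known, let $\hat p=p$. Measure time by the clock $\int_0^t\hat p$.
> 3. In state $r$, let $k=\lfloor w_{ne^{\hat a}}(r)\rfloor$. If $k=0$, reject. If $1\le k\le N$, accept values above $x_{(k)}$. If $k>N$, accept every job and start placeholders at rate $k-N$.
>
> If $\hat a$ is undefined or a bin is empty, reject all jobs.

**Theorem 3 (Learning).** *Suppose that $M\to\infty$ at any rate as $n\to\infty$, or that $p$ is known and $M\ge1$. Then the loss of Algorithm 2 given the data, divided by $L_n^\star$, tends to one in probability.*

*Proof Sketch.* By (3), errors in the acceptance rate have only a quadratic cost. Lemma 5 then applies. ∎

## 4 Counting Policies and Random Durations

We return to a constant arrival rate. A counting policy uses a threshold that gives acceptance rate $u_i\le\lambda$ when $i$ workers are idle, with $u_0=0$. We use the insensitivity theorem of Brumelle [1978, Theorem 3], in the form of [Balseiro et al., 2023, Proposition 1]. It states that the time-average law $(\pi_i)$ of $I$ is the unique probability vector with
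$$\pi_iu_i=\pi_{i-1}(n-i+1),\qquad1\le i\le n.\tag{4}$$
In particular, the loss of a counting policy does not depend on $G$.

**Lemma 6.** *There are counting policies with loss at most $(C_{\rm cnt}+o(1))\sigma_n$.*

**Lemma 7.** *If $G$ has a bounded density, then $L_n^\star\ge(C_{\rm cnt}-o(1))\sigma_n$.*

*Proof Sketch.* The ages of the jobs affect $I$ through the total completion rate, which is close to a process that moves much more slowly than $I$. A test function of these two variables shows that steering this rate brings no gain. ∎

**Theorem 4 (The cost of counting).** *For every $G$, the best counting policy has loss $(C_{\rm cnt}+o(1))\sigma_n$. The ratio of this loss to $L_n^\star$ tends to $1$ if $G$ has a bounded density. It tends to $C_{\rm cnt}/C_{\rm fix}\approx1.32$ for fixed durations.*

*Proof.* Lemma 7 with exponential $G$ bounds the loss of every counting policy from below. By (4), that bound holds for every $G$. Combine this with Lemmas 6 and 7 and Theorem 2. ∎

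## 5 Conclusion

Sequential assignment with fixed durations and exponential values is exactly solvable despite its $n$-dimensional state. The solution attains the optimal constant in the loss for every value distribution whose density is continuous and positive at the fluid threshold, and it can be run from data. Tracking elapsed times improves that constant for fixed durations, but not for durations with a bounded density.

Three questions remain open: the size of the gap between DSA and the optimum, which we show only to be $o(n^{1/3})$; the constant for other duration laws with atoms; and the numerical precision needed to evaluate the determinants.

# Supplementary Material

## A Technical Proofs

Throughout, $b=n^{1/3}$. The letter $C$ denotes constants that do not depend on $n$.

### A.1 Proof of Lemma 1

The instantaneous reward rate is at most $nR(u/n)$, with equality for threshold policies. This includes placeholders, because $R$ is constant on $[\rho,\infty)$. By definition,
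$$nR(1)-nR(u/n)=n\beta(u/n)+y_*(n-u).$$
Let $S\sim G$. Since $u$ is bounded and $\mathbb ES=1$,
$$\mathbb E\int_0^T(n-I_t)\,dt=\int_0^T\mathbb E[u_t]\,\mathbb E[\min(S,T-t)]\,dt=\mathbb E\int_0^Tu_t\,dt+o(T).$$
So $n-u$ may be replaced by $I$ in time averages. ∎

### A.2 Proof of Lemma 2

Fix $\xi>0$ and put $\lambda=\lambda(\xi)$. The points $-\omega^j\xi$ avoid the negative real axis, so the $s_j$ are continuous in $\xi$. They satisfy $s_je^{s_j/m}=-m\omega^j\xi$. Take $m$-th powers, and also take the product over $j$ using $\prod_{j=1}^n(-\omega^j)=1$. This gives
$$e^{-s_j}=\frac{s_j^{\,n+1}}{(-m\xi)^{n+1}},\qquad\prod_js_j=(m\xi)^ne^{-g/m}.\tag{5}$$

*Step 1: the linear equation.* As a function on $\mathbb R^n$, $\Psi$ has $\Psi(0)=1$ and the following three properties.

(a) $\sum_k\partial_k\Psi=-g\Psi$. Indeed, adding $t$ to every $r_k$ multiplies column $j$ by $e^{-s_jt}$.

(b) $\partial_k\Psi=0$ when $k\ge2$ and $r_k=r_{k-1}$. Indeed, the derivative of row $k$ is then minus row $k-1$.

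(c) $-\partial_1\Psi(r)=\lambda\Psi(r^+)$ when $r_1=0$.

To prove (c), consider the numerator of $\Psi(r^+)$. Its rows are $s_j^{\,n-k+1}e^{-s_jr_k}$ for $k=2,\dots,n$, followed by $e^{-s_j}$. Substitute (5) in the last row, take a factor $s_j$ out of each column, and move the last row to the top. Apart from a scalar factor, the first row is now $s_j^{\,n}$, and the determinant is the numerator of $-\partial_1\Psi(r)$. The factors removed multiply to
$$(-1)^{n-1}(-m\xi)^{-n-1}\prod_js_j=1/\lambda,$$
which proves (c).

Without acceptances, the state moves along $r_k(t)=\max(r_k-t,0)$. The right derivative of $\Psi$ along this motion is $-\sum_{k:r_k>0}\partial_k\Psi$. By (a), (b) and (c),
$$\frac d{dt}\Psi(r(t))=g\Psi(r(t))-\lambda\mathbf 1\{r_1(t)=0\}\,\Psi(r(t)^+).\tag{6}$$

*Step 2: positivity.* The set of $\xi$ for which $\Psi>0$ on $\Delta$ is open, since $\Delta$ is compact. It is also closed in $(0,\infty)$. Indeed, if $\Psi\ge0$ on $\Delta$, then (6) gives $1=\Psi(r(1))\le e^g\Psi(r)$, so $\Psi>0$.

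As $\xi\to0$ we have $s_j/(m\xi)\to-\omega^j$. Dividing row $k$ of both determinants by $(m\xi)^{n-k}$ shows that $\Psi\to1$ uniformly on $\Delta$. The set is therefore nonempty, and so equals $(0,\infty)$.

*Step 3: the identity.* For any feasible acceptance times $t_1<\dots<t_k\le T$, equation (6) gives
$$\log\frac{\Psi(r_T)}{\Psi(r_0)}=gT-\int_0^Tw_\lambda(r_t)\,dt+\sum_i\log\frac{w_\lambda(r_{t_i-})}\lambda.\tag{7}$$
Take expectations with $r_0=0$, and use $u(1+\log(\lambda/u))+\operatorname{kl}(u\|w)=u\log(\lambda/w)+w$. This proves (2).

*Step 4: monotonicity.* Define
$$Z_T(r)=\sum_{k\ge0}\lambda^k\operatorname{vol}\{0<t_1<\dots<t_k\le T\text{ feasible from }r\}.$$
Consider the Markov process started at $r$ with acceptance intensity $w_\lambda$. Its path density is $\prod_iw_\lambda(r_{t_i-})\exp(-\int_0^Tw_\lambda)$. By (7), this equals $\lambda^ke^{-gT}\Psi(r_T)/\Psi(r)$. Hence
$$Z_T(r)=e^{gT}\Psi(r)\,\mathbb E_r[1/\Psi(r_T)].$$
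From any state, the process is at $0$ one unit of time later with probability at least $e^{-g}/\max_\Delta\Psi$. By Doeblin's theorem, the expectation above converges along integer $T$ to a positive limit that does not depend on $r$.

If $r_1=0$, all times feasible from $r^+$ are feasible from $r$. So $Z_T(r^+)\le Z_T(r)$. In the limit $\Psi(r^+)\le\Psi(r)$, that is, $w_\lambda\le\lambda$.

Finally, $g=\lim T^{-1}\log Z_T(0)$ is nonnegative and is determined by $\lambda$. So $\lambda$ determines $\xi=\lambda e^{-g/m}/m$. Thus $\lambda(\xi)$ is continuous and injective. It tends to $0$ with $\xi$, and it is at least $m\xi$. It is therefore an increasing bijection. ∎

### A.3 Proof of Lemma 3

Write $\xi=e^{\delta-1}$ with $\delta>0$ small. Let $z(\theta)=W(\xi e^{i\theta})$ on $(-\pi,\pi)$, extended continuously to the endpoints. Then $g/m=\sum_{j=1}^nz(-\pi+2\pi j/m)$. Implicit differentiation gives
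$$z'=\frac{iz}{1+z},\qquad z''=-\frac z{(1+z)^3},\qquad\partial_\delta z=-iz'.$$
Near its branch point, $W(x)=-1+\sqrt{2(1+ex)}+O(|1+ex|)$ [Corless et al., 1996]. Also, $W(x)=-1$ only at $x=-1/e$. Therefore
$$z(\pm\pi)=-1\pm i\sqrt{2\delta}+O(\delta),\qquad|1+z(\theta)|\ge C^{-1}(\delta+\pi-|\theta|)^{1/2}.$$
It follows that $\int|z''|=O(\delta^{-1/2})$.

Let $\bar z(\delta)=\frac1{2\pi}\int_{-\pi}^\pi z$. The mean value property gives $\bar z(0)=W(0)=0$. Moreover
$$\bar z'(\delta)=\frac{z(\pi)-z(-\pi)}{2\pi i}=\frac{\sqrt{2\delta}}\pi+O(\delta).$$
Hence $\bar z(\delta)=(\delta/C_{\rm fix})^{3/2}+O(\delta^2)$.

The trapezoid rule with step $h=2\pi/m$ has error at most $\frac{h^2}8\int|z''|$. Thus
$$g/m+\operatorname{Re}z(\pi)=m\bar z(\delta)+O(m^{-1}\delta^{-1/2}).$$
Take $\delta=\alpha m^{-2/3}$, with $\alpha$ in a compact subset of $(0,\infty)$. Then
$$\log(\lambda(\xi)/m)=\delta-1+g/m=(\alpha/C_{\rm fix})^{3/2}+O(m^{-1/3}).$$
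Since $\lambda(\xi)$ is increasing, the solution of $\lambda(\xi)=ne^a$ has $\alpha=C_{\rm fix}a^{2/3}+O(n^{-1/3})$. Substitution into the exact relation $g=m(1+\log(\lambda(\xi)/m)-\delta)$ completes the proof. ∎

### A.4 Proof of Lemma 4

Fix an integer $J\ge3$, a number $H>2$, and $0<\kappa'<\tilde\kappa$. In this proof $a=\tilde y/\kappa'$. Let $A$ be the schedule, and assume $b>H$.

*Step 1: localisation.* For $t\ge0$, let $\mathcal W$ be the union of the disjoint windows $(t+j,\,t+j+H/b]$, $1\le j\le J$. For $s\in[0,H]$ put
$$X_j(s)=\frac{A(t+j+s/b)-A(t+j)-b^2s}b,\qquad Y_j=X_j-X_{j+1},$$
$$\Phi=\sum_{j=1}^{J-1}\int_0^H\big(Y_j(s)-\inf Y_j\big)\,ds.$$
Since durations are fixed, $I_{t+j+1+s/b}=I_{t+j+1}+bY_j(s)$. This is nonnegative for every $s$, so it is at least $b(Y_j(s)-\inf Y_j)$. Hence $\int_{\mathcal W}I\ge\Phi$.

The functional $\Phi$ is defined for every point configuration in $\mathcal W$, feasible or not. Adding one point changes it by at most $4H/b$.

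*Step 2: a variational bound.* Let $\mathbb E_0$ refer to a Poisson process of rate $n$ on $\mathcal W$. Define the functional
$$V_\tau=-\kappa'\log\mathbb E_0\big[e^{-a\Phi}\mid\text{the points up to time }\tau\big],$$
and evaluate it on the points of $A$. Its initial value is $V_0=-\kappa'\log\mathbb E_0e^{-a\Phi}$, and its final value is $\tilde y\Phi$.

Let $D_\tau$ be the jump that a point at $\tau$ would cause. Then $|D_\tau|\le4\tilde yH/b$. Between points in $\mathcal W$ we have $dV_\tau/d\tau=\kappa'n(e^{-D_\tau/\kappa'}-1)$, because $e^{-V/\kappa'}$ is a martingale under $\mathbb E_0$. With $v=u/n$, it follows that
$$\mathbb E\Big[\tilde y\Phi+\int_{\mathcal W}n\tilde\beta(v)\Big]=V_0+n\,\mathbb E\int_{\mathcal W}\Big[\tilde\beta(v)+(v-1)D+D+\kappa'(e^{-D/\kappa'}-1)\Big].$$
By (1) for $\tilde\beta$, the last integrand is at least $D^2\big(\frac1{2\kappa'}-\frac1{2\tilde\kappa}-o(1)\big)$. This is nonnegative for large $n$, whatever the schedule.

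So the expected cost on $\mathcal W$ is at least $V_0$ for every $t$. As $|\mathcal W|=JH/b$, averaging over $t$ shows that the $\liminf$ in the lemma is at least $bV_0/(JH)$. By Donsker's theorem,
$$V_0\to-\kappa'\log\mathbb E_{\rm B}e^{-a\Phi},$$
where under $\mathbb E_{\rm B}$ the $X_j$ are independent standard Brownian motions.

*Step 3: the Brownian free energy.* Let $P_s$ be the semigroup of the process $z+Y$, killed on leaving $(0,\infty)^{J-1}$ and weighted by $\exp(-a\int\sum_j(z_j+Y_j))$. It is symmetric with respect to Lebesgue measure. Integrating over the starting points $z_j>-\inf Y_j$ gives
$$\mathbb E_{\rm B}e^{-a\Phi}=(aH)^{J-1}\int P_H\mathbf 1(z)\,dz.$$
The same identity for $H=2$ gives $\|P_1\mathbf 1\|_2^2=\int P_2\mathbf 1\le(2a)^{1-J}$. Since $\int P_H\mathbf 1=\int(P_1\mathbf 1)\,P_{H-2}(P_1\mathbf 1)$, we obtain
$$\mathbb E_{\rm B}e^{-a\Phi}\le(H/2)^{J-1}e^{-(H-2)E_J}.$$
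Here $E_J$ is the bottom of the spectrum. Writing $z_j=x_j-x_{j+1}$, it is the infimum of
$$\int\Big[\frac12\sum_{j=1}^J\Big(\frac{\partial\varphi}{\partial x_j}\Big)^2+a(x_1-x_J)\varphi^2\Big]dz$$
over $\varphi\in C_c^\infty((0,\infty)^{J-1})$ with $\|\varphi\|_2=1$.

Drop the derivative terms $j=1$ and $j=J$, and fix $x_J=0$ and $x_1=d$. The function $\varphi$ vanishes on the boundary of the simplex $d>x_2>\dots>x_{J-1}>0$. Extend it antisymmetrically to $(0,d)^{J-2}$. Every term of its sine series then has distinct frequencies. So its kinetic energy per unit mass is at least
$$\frac{\pi^2}{2d^2}\sum_{k=1}^{J-2}k^2\ge\frac{\pi^2(J-2)^3}{6d^2}.$$
Consequently
$$E_J\ge\min_{d>0}\Big\{\frac{\pi^2(J-2)^3}{6d^2}+ad\Big\}=(J-2)\,C_{\rm fix}\,a^{2/3}.$$
Let $n\to\infty$, then $H\to\infty$, then $J\to\infty$. The cost divided by $b$ is asymptotically at least $\kappa'C_{\rm fix}a^{2/3}=C_{\rm fix}(\kappa'\tilde y^2)^{1/3}$. Finally let $\kappa'\uparrow\tilde\kappa$. ∎

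### A.5 Proof of Lemma 5

Let $\ell_\epsilon\le\ell$ agree with $\ell$ on $[1-\epsilon,1+\epsilon]$ and follow its tangent lines outside that interval. Apply Lemma 4 with $\tilde\beta=\ell_\epsilon$, $\tilde\kappa=1$ and $\tilde y=a$. Subtracting the result from the first hypothesis gives, for every fixed small $\epsilon>0$,
$$\langle n(\ell-\ell_\epsilon)(u/n)\rangle=o(b).$$

Given $\eta>0$, there are $\epsilon>0$ and $K$ such that, for all $v,\tilde v\in[0,C]$,
$$\beta(\tilde v)\le(1+\eta)\kappa\,\ell(v)+K(\ell-\ell_\epsilon)(v)+K(v-\tilde v)^2.$$
If $v$ and $\tilde v$ both lie within $3\epsilon$ of $1$, this follows from the quadratic expansions of $\beta$ and $\ell$ and Young's inequality. Otherwise $|v-1|>2\epsilon$ or $|v-\tilde v|>\epsilon$. Then, for large $K$, one of the last two terms exceeds $\max_{[0,C]}\beta$.

Taking $v=u/n$ and $\tilde v=\tilde u/n$, we get
$$\langle y_*I+n\beta(\tilde u/n)\rangle\le(1+\eta)\kappa\langle aI+n\ell(u/n)\rangle+o(b).$$
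Since $\kappa a^{2/3}b=\sigma_n$ and $\eta$ is arbitrary, the lemma follows. ∎

### A.6 Proof of Theorem 3

*Step 1: the estimates.* Let $\lambda=\rho n$. The numbers $\Gamma_k=\lambda(1-F(x_{(k)}))$, $1\le k\le N$, are the points of a unit-rate Poisson process on $[0,\lambda]$. Put $\Gamma_0=0$, and $\Gamma_k=\lambda+k-N$ for $k>N$. By Bernstein's inequality and a union bound, with probability tending to one, $N\ge n$ and
$$|\Gamma_k-k|\le C\sqrt k\log n\qquad\text{for all }k.\tag{8}$$
On this event $x_{(n)}$ and $x_{(n-q)}$ tend to $y_*$. Therefore
$$\Gamma_n-\Gamma_{n-q}=(1+o(1))\lambda f(y_*)(x_{(n-q)}-x_{(n)}).$$
Also $(\Gamma_n-\Gamma_{n-q})/q\to1$ in probability. Hence $\hat a\to a=y_*/\kappa$ in probability.

In the estimated clock, jobs arrive at rate $\lambda\zeta$, where $\zeta=p/\hat p$ is periodic with time average one. If $p$ is known, $\zeta=1$. Otherwise each bin has expected count of order $(nM)^{2/3}$, and the histogram has bias $O((nM)^{-1/3})$. Chernoff's bound then gives $\|\zeta-1\|_\infty\to0$ in probability. Adding the variance and the squared bias gives $\|\hat p-p\|_2^2=O_P((nM)^{-2/3})$.

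So in both cases there is a deterministic $\epsilon_n\to0$ such that, with probability tending to one, (8) holds together with
$$|\hat a-a|\le\epsilon_n,\qquad\|\zeta-1\|_\infty\le\epsilon_n,\qquad n\langle(\zeta-1)^2\rangle\le\epsilon_nb.$$
Fix such data, and work in the estimated clock. It differs from real time by at most one, so reward rates are unchanged.

*Step 2: the schedule.* Let $w=w_{ne^{\hat a}}(r)$ and $\tilde u=\Gamma_{\lfloor w\rfloor}$. The intensity of the schedule, including placeholders, is
$$u=\tilde u+(\zeta-1)\min(\tilde u,\lambda).$$
The three rates $w$, $\tilde u$ and $u$ are at most $Cn$, and $\langle(u-\tilde u)^2\rangle=o(n^{4/3})$.

If $w<1$, then $u=0$ and $\operatorname{kl}(u\|w)<1$. If $w\ge1$, then (8) gives $|u-w|\le C\sqrt w\log n+|\zeta-1|w$. Using $\operatorname{kl}(u\|w)\le(u-w)^2/w$, we find
$$\langle\operatorname{kl}(u\|w)\rangle\le C\log^2n+Cn\langle(\zeta-1)^2\rangle=o(b).$$
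Apply (3) with $\hat a$. Replacing $\hat a$ by $a$ changes its left-hand side by a factor $1+o(1)$. The hypotheses of Lemma 5 therefore hold, and
$$\langle y_*I+n\beta(\tilde u/n)\rangle\le(C_{\rm fix}+o(1))\sigma_n.$$

*Step 3: the reward.* The instantaneous reward rate is $\zeta nR(\tilde u/n)$. Also $\zeta\tilde u=u+(\zeta-1)\max(\tilde u-\lambda,0)$. Since $\zeta$ averages to one, the computation of Section A.1 gives
$$L=\big\langle y_*I+\zeta n\beta(\tilde u/n)-y_*(\zeta-1)\max(\tilde u-\lambda,0)\big\rangle.$$
Beyond $\rho$ the function $\beta$ has slope $y_*$, so $y_*\max(\tilde u-\lambda,0)\le n\beta(\tilde u/n)$. Hence
$$L\le(1+2\epsilon_n)\langle y_*I+n\beta(\tilde u/n)\rangle.$$
Together with $L\ge L_n^\star$ and Theorem 2, this proves the theorem. ∎

### A.7 Proof of Lemma 6

Put
$$E=C_{\rm cnt}(\kappa y_*^2)^{1/3},\qquad\psi(x)=\operatorname{Ai}\big((y_*/2\kappa)^{1/3}x-\alpha_1\big).$$
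Then $\psi(0)=0$, $\psi'(0)>0$, $\psi>0$ on $(0,\infty)$, and
$$-2\kappa\psi''+y_*x\psi=E\psi.\tag{9}$$
As $x\to\infty$, the ratio $-\psi'/\psi$ is asymptotic to a positive multiple of $\sqrt x$.

For large $K$, let $\psi_K$ equal $\psi$ on $[0,K]$, and continue it with the constant logarithmic derivative $\psi'(K)/\psi(K)<0$. Put $x_i=(i+1)/b$ and
$$u_i=(n-i+1)\,\frac{\psi_K(i/b)^2}{\psi_K(x_i)^2}.$$
Then $u_0=0$, and (4) gives $\pi_i\propto\psi_K(x_i)^2$.

For fixed $K$ we have $-C\le(\log\psi_K)'(x)\le C(1+1/x)$. So $u_i\le ne^{2C/b}\le\lambda$ for large $n$, and the policy is admissible. The same bounds give
$$b\,|u_i/n-1|\le C(1+x_i+1/x_i).$$
Moreover $b(u_i/n-1)\to-2\psi_K'(x)/\psi_K(x)$ as $x_i\to x>0$.

We have $\beta(v)\le C(v-1)^2$ on $[0,\rho]$. The function $\psi_K(x)^2(1+x+1/x)^2$ is bounded and decays exponentially. Lemma 1 and dominated convergence therefore give
$$\frac Lb=\sum_i\pi_i\Big[\frac{y_*i}b+b^2\beta(u_i/n)\Big]\longrightarrow\frac{\int(y_*x\psi_K^2+2\kappa\psi_K'^2)}{\int\psi_K^2}.$$
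By (9) and integration by parts, this limit tends to $E$ as $K\to\infty$. Since $Eb=C_{\rm cnt}\sigma_n$, the lemma follows. ∎

### A.8 Proof of Lemma 7

We keep $E$ and $\psi$ from Section A.7. It suffices to consider policies without placeholders and with loss at most $(E+1)b$. Since $\beta(v)\ge(v-1)^2/C$ on $[0,\rho]$, Lemma 1 and the Cauchy–Schwarz inequality give $\langle|u-n|\rangle\le Cb^2$.

*Step 1: sums over busy workers.* Let $\bar G=1-G$, and let $\nu(ds)=\bar G(s)\,ds$, a probability measure. Let $B_t[k]$ be the sum of $k(\text{age})$ over the jobs in progress at time $t$. We claim that
$$\big\langle|B[k]-n\nu(k)|\big\rangle\le Cb^2\|k\|_{L^{3/2}(\nu)}.\tag{10}$$

For this step only, enlarge the filtration by revealing each duration $S$ once its job has been accepted. The marked acceptance process then has compensator $u_s\,ds\,G(dS)$. Hence
$$B_t[k]=\int_0^tk(s)\,u_{t-s}\,\nu(ds)+\mathcal M,$$
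where $\mathcal M$ is the terminal value of a martingale with jumps $k(t-t_i)\mathbf 1\{S_i>t-t_i\}$.

In time average, the integral differs from $n\nu(k)$ by at most $\|k\|_{L^1(\nu)}\langle|u-n|\rangle$. The Burkholder–Davis–Gundy inequality and $(\sum x_i^2)^{3/4}\le\sum|x_i|^{3/2}$ give
$$\mathbb E|\mathcal M|^{3/2}\le C\lambda\,\nu(|k|^{3/2}).$$
Since $\lambda^{2/3}=O(b^2)$, this proves (10).

The hazard rate $h=G'/\bar G$ satisfies $\nu(h)=1$ and
$$\nu(h^{3/2})\le\|G'\|_\infty^{1/2}\int G'\,\bar G^{-1/2}<\infty.$$
Given $\eta>0$, choose $k\in C_c^1(0,\infty)$ with $\|h-k\|_{L^{3/2}(\nu)}\le\eta$. Define
$$X=\frac Ib,\qquad v=\frac{u-n}{b^2},\qquad d=\frac{B[k]-n\nu(k)}{b^2},\qquad e=\frac{B[h]-n}{b^2}-d.$$
By (10), $\langle|e|\rangle\le C\eta$, with $C$ independent of $\eta$.

*Step 2: a drift inequality.* Let $\Theta(x,d)$ be bounded on $[0,\infty)\times\mathbb R$, with bounded derivatives up to order three. In the policy's own filtration, the pair $(X,d)$ changes in three ways:

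- Ageing moves $d$ at speed $B[k']/b^2$.
- An acceptance lowers $X$ by $1/b$.
- A job of age $s$ completes at rate $h(s)$. This raises $X$ by $1/b$ and lowers $d$ by $k(s)/b^2$.

By Taylor's theorem, the drift of $\Theta(X,d)$ is
$$\frac{B[h]-u}b\,\Theta_x+\frac{B[h]+u}{2b^2}\,\Theta_{xx}+\frac{B[k'-kh]}{b^2}\,\Theta_d+O\Big(\frac{B[h]+u}{b^3}\Big).$$
Now $\nu(k'-kh)=\int(k\bar G)'=0$. So by (10), the drift divided by $b$ equals
$$(d+e-v)\Theta_x+\Theta_{xx}$$
up to an error whose absolute value has time average $O(1/b)$.

The time average of the drift is zero, because $\Theta$ is bounded. Add it to the bound $L/b\ge\langle y_*X+b^2\beta(1+v/b)\rangle$ from Lemma 1. By (1),
$$b^2\beta(1+v/b)-v\Theta_x\ge-\Theta_x^2/(2\kappa)-o(1).$$
Letting $n\to\infty$ and then $\eta\to0$, we obtain
$$\liminf_n\frac{L_n^\star}b\ge\inf_{x\ge0,\ d\in\mathbb R}\mathcal H(x,d),\qquad\mathcal H=y_*x+\Theta_{xx}+d\,\Theta_x-\frac{\Theta_x^2}{2\kappa}.\tag{11}$$

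*Step 3: the test function.* Fix $\epsilon>0$, and let $q_0(x)=-2\kappa\psi'(x+\epsilon)/\psi(x+\epsilon)$. By (9),
$$y_*x+q_0'-q_0^2/(2\kappa)=E-y_*\epsilon.$$
Let $\gamma$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $q_1(x)=\gamma(x/K)q_0(x)$. Since $q_0(x)=O(\sqrt x)$ at infinity, for large $K$ we have
$$y_*x+q_1'-\frac{q_1^2}{2\kappa}\ge\gamma(x/K)(E-y_*\epsilon)+(1-\gamma(x/K))\,y_*x-O(K^{-1/2})\ge E-2y_*\epsilon.$$

Choose a smooth, odd, nondecreasing $\chi$ that is constant for large $d$, satisfies $|\chi(d)|\le|d|$, and has $\chi(d)=d$ for $|d|\le\|q_1\|_\infty/\kappa$. For $K'\ge2K$, set
$$\Theta(x,d)=\int_0^x\big[q_1(z)+\kappa\chi(d)\gamma(z/K')\big]dz.$$
This function meets the requirements of Step 2.

For $x\le K'$ we have $\Theta_{xx}=q_1'$ and
$$d\,\Theta_x-\frac{\Theta_x^2}{2\kappa}=-\frac{q_1^2}{2\kappa}+(d-\chi)(q_1+\kappa\chi)+\frac{\kappa\chi^2}2.$$
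The middle term is nonnegative: if $d\ne\chi(d)$, then $\kappa|\chi|\ge|q_1|$, so neither factor has sign opposite to $d$. Hence $\mathcal H\ge E-2y_*\epsilon$.

For $x>K'$ we have $q_1=0$ and
$$d\,\Theta_x-\frac{\Theta_x^2}{2\kappa}=\kappa\chi\gamma\,(d-\chi\gamma/2)\ge0.$$
Hence $\mathcal H\ge y_*K'-O(1/K')\ge E$ for large $K'$.

By (11), $\liminf_nL_n^\star/b\ge E-2y_*\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎
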